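# The Nuclear-over-Frobenius Ratio Asymptotically Completes Random Low-Rank Tensors Near Their Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the ratio of the tensor nuclear norm (TNN) to the Frobenius norm, known as TNF, completes low-tubal-rank tensors from fewer entries than TNN. We prove such a gain and determine its size at low rank. The target is an $n\times n\times n_3$ t-product of two Gaussian factors with tubal rank about $\rho n$, and each entry is observed with probability $p$. Here $\rho$ and $p$ are fixed, $n\to\infty$, and $n_3$ is arbitrary. We study proximal descent on $\|\mathcal Z\|_*/\|\mathcal Z\|_F^\theta$, with $\theta$ raised slowly from $0$ to $1$. For every $\alpha>2$ and all sufficiently small $\rho$, the rate $p=\alpha\rho$ suffices for the relative error to tend to zero in probability, after a number of steps independent of the dimensions. The constant $2$ is sharp for the method and matches the degrees of freedom, whereas TNN minimization needs the constant $6$. For every $\rho\in(0,1)$, the method also succeeds on an interval of sampling rates where TNN fails. The guarantees concern vanishing error, not exact equality at finite $n$.

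**Key words.** tensor completion, tubal rank, ratio of norms, continuation, phase transition, free probability

**MSC codes.** 15A69, 15A83, 46L54, 90C26

## 1. Introduction

Videos, color images, and seismic records are multiway arrays that are often only partly observed. The tensor singular value decomposition [11] provides a notion of rank for such data, the tubal rank, together with a convex surrogate, the tensor nuclear norm (TNN). An $n\times n\times n_3$ tensor of tubal rank $r$ has $r(2n-r)n_3$ degrees of freedom. A regularizer can be judged by how close to this number of entries it can operate.

For incoherent tensors, TNN minimization is exact from this many entries up to constants and logarithmic factors [12, 24]. For matrices, the optimal order is now known [8, 22], and nonconvex methods come within a logarithmic factor of it [4]. Bounds with unspecified constants cannot, however, separate two regularizers whose transitions differ by a constant factor.

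Zheng, Lou, Tian, and Wang [25] proposed minimizing TNF, the ratio $\|\mathcal Z\|_*/\|\mathcal Z\|_F$, which extends the $\ell_1/\ell_2$ model [16]. Starting from the TNN solution, they observed a larger success region on products of Gaussian factors. They proved local optimality under a null space condition and left the sample size open. Their condition does not cover completion, because a tensor supported on one missing entry is a null vector of tubal rank one. Sufficient conditions are known for vector ratios [21, 23], but they do not locate a transition.

Global minimization cannot explain the experiments either. Sending one missing entry to infinity drives TNF to $1$, while a well-conditioned target has TNF of order $\sqrt r$. An explanation must therefore follow a descent method from a regime where TNN is wrong to a local minimizer that is right.

We do this in the random model used in the experiments of [25]. Our contributions are as follows.

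- We show that a continuation from TNN to TNF reaches vanishing error from any fixed multiple larger than one of the degrees of freedom, provided $r/n$ tends to a sufficiently small positive constant. TNN needs three times the degrees of freedom in this limit. The method is not given the rank.
- We show that the method strictly improves on TNN for every limiting ratio $r/n\in(0,1)$.
- We reduce the iteration, with all samples reused at every step, to a deterministic problem. There we find an explicit valley joining the TNN solution to the target, and we rule out stationary points just above its floor.

Several ideas come from earlier work. At $\theta=1$ our step is a proximal ratio scheme of the type in [20]. Gradually increasing nonconvexity is an established practice [14, 18]. Recovery near the degrees of freedom was predicted for message passing algorithms in [10, 17]. Our moment calculation is in the spirit of traffic probability [13] and of diagram expansions for iterative algorithms [9]. Identity (4.1) plays the role of Gordon's escape theorem [7], and Lemma 4.5 yields a stability condition of de Almeida–Thouless type [3, 5]. To our knowledge, no earlier result shows that descent on a norm ratio completes from fewer random entries than the nuclear norm.

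Section 2 fixes notation. Section 3 presents the method and the main theorems, and section 4 develops the analysis. Section 5 concludes. The longer proofs are in the appendices.

## 2. Notations and preliminaries

Let $\operatorname{bcirc}(\mathcal A)$ be the block circulant matrix formed from the frontal slices of $\mathcal A$. The t-product and the two norms satisfy

$$\operatorname{bcirc}(\mathcal A*\mathcal B)=\operatorname{bcirc}(\mathcal A)\operatorname{bcirc}(\mathcal B),$$
$$\|\mathcal A\|_*=\tfrac1{n_3}\|\operatorname{bcirc}(\mathcal A)\|_*,\qquad \|\mathcal A\|_F^2=\tfrac1{n_3}\|\operatorname{bcirc}(\mathcal A)\|_F^2 .$$

**Definition 2.1 (random model).** Fix $\rho,p\in(0,1)$ and put $\alpha=p/\rho$. Let $n\to\infty$ with $r/n\to\rho$, and let $n_3=n_3(n)\ge1$ be arbitrary. The target is $\mathcal X=\mathcal P*\mathcal Q$, where $\mathcal P\in\mathbb R^{n\times r\times n_3}$ and $\mathcal Q\in\mathbb R^{r\times n\times n_3}$ have independent $N(0,1/(nn_3))$ entries. Independently, each position belongs to $\Omega$ with probability $p$. A tensor $\mathcal Z$ is *feasible* if $P_\Omega\mathcal Z=P_\Omega\mathcal X$.

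The choice of variance is only a normalization. To describe the limit we use a tracial von Neumann algebra $(\mathcal M,\tau)$, the infinite-dimensional analogue of the square matrices with their normalized trace. On $L^2(\mathcal M)$ we set

$$\langle a,b\rangle=\rho^{-1}\operatorname{Re}\tau(a^*b),\qquad |a|^2=\langle a,a\rangle,\qquad \|a\|_*=\rho^{-1}\tau\big((a^*a)^{1/2}\big),$$

and we write $\|a\|$ for the operator norm. Then $\|a\|_*\le\rho^{-1/2}|a|$.

As for matrices, $G\in\partial\|a\|_*$ if and only if $\|G\|\le1$ and $\langle G,a\rangle=\|a\|_*$. In that case $G^*a$ is self-adjoint. The proximal map of $\lambda\|\cdot\|_*$ is the nonexpansive map $D_\lambda$ that replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$.

We use two standard facts from free probability.

**(F1)** [15] A standard circular element has norm $2$ and singular value law $d\varpi=\pi^{-1}\sqrt{4-\sigma^2}\,d\sigma$ on $[0,2]$. Free circular families are the limits in moments of independent Gaussian matrices, and their moments are sums over noncrossing pairings. Real orthonormal combinations of such a family are again free circular.

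**(F2)** [19] Let $g$ be standard circular and free from a subalgebra $\mathcal B$. Operator norms in the algebra generated by $g$ and $\mathcal B$ may be computed in a representation where $g=l_1+l_2^*$ and $l_i^*al_j=\delta_{ij}\tau(a)$ for $a\in\mathcal B$.

## 3. Rationales of the continuation model

For $\theta\in[0,1]$ let

$$F_\theta(\mathcal Z)=\log\|\mathcal Z\|_*-\theta\log\|\mathcal Z\|_F .$$

Thus $F_0$ is the logarithm of TNN and $F_1$ is the logarithm of TNF. A proximal step from a feasible $\mathcal Z$ is

$$\Phi_\theta(\mathcal Z)=\operatorname*{arg\,min}_{\mathcal Y\text{ feasible}}\left\{\frac{\|\mathcal Y\|_*}{\|\mathcal Z\|_*}-\theta\frac{\langle\mathcal Z,\mathcal Y\rangle}{\|\mathcal Z\|_F^2}+8\frac{\|\mathcal Y-\mathcal Z\|_F^2}{\|\mathcal Z\|_F^2}\right\}.\tag{3.1}$$

This strongly convex problem has the same form as the inner problem (4.7) of [25].

> **Algorithm 1 (TNF continuation).** The input is $P_\Omega\mathcal X$, the set $\Omega$, and an integer $K$. Set $\mathcal Z_0=P_\Omega\mathcal X$. For $k=0,1,\dots$, set
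> $$\theta_k=\min\{1,\max\{0,k/K-1\}\},\qquad \mathcal Z_{k+1}=\Phi_{\theta_k}(\mathcal Z_k).$$

The first $K$ steps approximately minimize TNN. The next $K$ steps turn on the denominator.

**Proposition 3.1 (descent).** *Every $\mathcal Y$ on the segment from $\mathcal Z$ to $\Phi_\theta(\mathcal Z)$ satisfies $F_\theta(\mathcal Y)\le F_\theta(\mathcal Z)-7\delta^2$, where $\delta=\|\mathcal Y-\mathcal Z\|_F/\|\mathcal Z\|_F$.*

*Proof.* Put $a=\langle\mathcal Z,\mathcal Y-\mathcal Z\rangle/\|\mathcal Z\|_F^2$, so that $|a|\le\delta$. Convexity of (3.1) gives
$$0\le\|\mathcal Y\|_*/\|\mathcal Z\|_*\le1+\theta a-8\delta^2 .$$
Hence $\delta<1/2$ and $\log(\|\mathcal Y\|_*/\|\mathcal Z\|_*)\le\theta a-8\delta^2$. Also $\log(\|\mathcal Y\|_F/\|\mathcal Z\|_F)\ge\log(1+a)\ge a-a^2$. ∎

**Definition 3.2.** Algorithm 1 *recovers at $(\rho,p)$* if there is $K_0(\rho,p)$ such that, for all fixed $K\ge K_0$ and $k>2K$,
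$$\|\mathcal Z_k-\mathcal X\|_F/\|\mathcal X\|_F\to0\quad\text{in probability as }n\to\infty.$$
TNN *fails at $(\rho,p)$* if there is $\eta>0$ such that, with probability tending to one, every feasible minimizer of TNN has relative error at least $\eta$.

The degrees of freedom form an asymptotic fraction $\rho(2-\rho)$ of all entries. Our main result says that, at low rank, this is the threshold of Algorithm 1.

**Theorem 3.3 (low rank).** *The following hold in the model of Definition 2.1.*

1. *For every $\alpha>2$ there is $\rho_0>0$ such that Algorithm 1 recovers at $(\rho,\alpha\rho)$ for all $\rho<\rho_0$.*
2. *If $p<\rho(2-\rho)$, then Algorithm 1 does not recover at $(\rho,p)$.*
3. *For every $\alpha<6$, TNN fails at $(\rho,\alpha\rho)$ for all sufficiently small $\rho$.*

For general $\rho$, define

$$\alpha_t=2-\rho+t^2+\frac{1-\rho}{\rho}\int\big(\sigma\sqrt{1-\rho}-t\big)_+^2\,d\varpi(\sigma),\qquad p_*(\rho)=\rho\min_{t\ge0}\alpha_t .\tag{3.2}$$

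This is the known threshold of nuclear norm minimization under Gaussian measurements [1, 6]. Since $\rho\alpha_0=1$ and the derivative at $t=0$ is negative, the minimizer is positive and $p_*<1$. Taking $t=2$ gives $p_*<6\rho$. As $\rho\to0$ the integral forces the minimizer to tend to $2$, so $p_*(\rho)/\rho\to6$.

**Theorem 3.4 (all ranks).** *In the model of Definition 2.1, for every $\rho\in(0,1)$ there is $\varepsilon>0$ such that Algorithm 1 recovers whenever $p>p_*(\rho)-\varepsilon$. TNN fails whenever $p<p_*(\rho)$.*

## 4. TNF-based completion in high dimensions

### 4.1. The limit model

**Theorem 4.1.** *For each $(\rho,p)$ there are an algebra $(\mathcal M,\tau)$, closed real infinite-dimensional subspaces $\mathcal G\subset\mathcal H\subset L^2(\mathcal M)$, an element $x\in\mathcal H$ orthogonal to $\mathcal G$, and an orthogonal projection $\Pi$ on $\mathcal H$ with the following properties. Call $g\in\mathcal G$ standard if $\tau(g^*g)=1$, and call $z\in\mathcal H$ feasible if $\Pi z=\Pi x$.*

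1. *We have $x=c_1ec_2$, where $c_1,c_2$ are standard circular, $e$ is a projection of trace $\rho$, and the three are free. Orthogonal standard elements of $\mathcal G$ form a free circular family that is free from $x$. Each $D_\lambda$ maps $\mathcal H$ into itself.*
2. *We have $|P_{\mathcal G}h|^2=p|h|^2$ on $\ker\Pi$ and $|P_{\mathcal G}y|^2=(1-p)|y|^2$ on $\operatorname{ran}\Pi$. Also $|\Pi x|^2=p$.*
3. *Let $z_k$ be the iterates of Algorithm 1 in $\mathcal H$, started from $\Pi x$, with $|\cdot|$ in place of $\|\cdot\|_F$. For fixed $K$ and $k$, the relative error of $\mathcal Z_k$ converges in probability to $|z_k-x|$.*
4. *If some feasible $z$ has $\|z\|_*<\|x\|_*$, then TNN fails.*

The space $\mathcal H$ contains everything that a bounded number of steps can generate. It omits the single-entry directions that defeat global minimization.

We have $|x|=1$. By the Marchenko–Pastur law, the support projections of $x$ have trace $\rho$, and its nonzero singular values lie in $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.

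Property 2 is used in two forms. For $h\in\ker\Pi$ there is a standard $g_h$ such that

$$\langle g,h\rangle=\sqrt\alpha\,|h|\cos\angle(g,g_h)\quad\text{for every standard }g.\tag{4.1}$$

For $y\in\operatorname{ran}\Pi$ there are a standard $g$ and $t\ge0$ such that

$$y=tg+y_0,\qquad y_0\perp\mathcal G,\qquad |y_0|^2=\frac{\alpha t^2}{1-p}.\tag{4.2}$$

If $y\ne0$, the squared distance from this $g$ to the ray through $y$ equals $\alpha$.

Write $c(z)=\|z\|_*/|z|^2$, and let $\ell_{\min}$ be the infimum of $\|z\|_*$ over feasible $z$.

**Lemma 4.2.**

1. *If $z^+=\Phi_\theta(z)$, then some $G\in\partial\|z^+\|_*$ satisfies*
$$G-\theta c(z)z+16c(z)(z^+-z)\in\operatorname{ran}\Pi.\tag{4.3}$$
2. *As $K\to\infty$, $\|z_K\|_*\to\ell_{\min}$. Moreover, $\ell_{\min}=\langle y,x\rangle$ for some $y\in\operatorname{ran}\Pi$ with $\|y\|\le1$.*
3. *For $t>0$ put $\kappa_t=\big(\sqrt\alpha-\sqrt{\alpha_t-t^2\|x\|_*^2}\big)/t$. Then*
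$$\|x+h\|_*\ge\|x\|_*+c(x)\langle x,h\rangle+\kappa_t|h|\qquad(h\in\ker\Pi).\tag{4.4}$$
*If $z$ is feasible and $\Delta(z):=|c(z)z-c(x)x|+16c(z)|z-x|\le\kappa_t$, then $\Phi_1(z)=x$.*

### 4.2. Convergence analysis at low rank

Fix $\alpha\in(2,6)$ and let $\rho\to0$ with $p=\alpha\rho$. The first lemma is a version of the usual spiked matrix calculation [2].

**Lemma 4.3 (spike).** *Fix $u\in(0,1)$, let $g$ be standard, and put $b=x+ug$ and $\beta=1+u^2$. The singular values of $b$ lie within $o(1)$ of $[0,2u]\cup\{\beta\}$. Let $\xi$ be obtained from $b$ by replacing those near $\beta$ by $1$ and the others by $0$. Then*
$$\|\xi\|_*=|\xi|^2\to1,\qquad\langle x,\xi\rangle\to1-u^2,\qquad\langle g,\xi\rangle\to2u,$$
*and, for every $z$,*
$$\langle b,z\rangle\le(2u+o(1))\|z\|_*+(1-u)^2\langle\xi,z\rangle.\tag{4.5}$$

A *state* is a sequence of feasible elements $z$, in models with $\rho\to0$, for which the finite limits
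$$|z|\to s,\qquad\|z\|_*\to\ell,\qquad|z-x|\to d$$
exist. If $s>0$, define $v\ge0$ by $\langle x,z\rangle\to s(1-v^2)$, so that $d^2=(1-s)^2+2sv^2$. The floor of the valley is

$$L(s)=s+\tfrac12|1-s|\sqrt{\alpha-2s},\qquad0\le s<\alpha/2.$$

**Lemma 4.4 (profile).** *Every state satisfies $\ell\ge L(s)$ if $s<\alpha/2$, and $\ell\ge1$ if $s\ge1$. If $0<s\le1$ and $\ell=L(s)$, then*
$$v=\frac{1-s}{\sqrt{\alpha-2s}},\qquad d=\sqrt\alpha\,v.\tag{4.6}$$
*Furthermore, $\limsup_{\rho\to0}\ell_{\min}\le\min_{[0,1]}L$.*

We record the shape of $L$. On $[0,1)$, with $q=\sqrt{\alpha-2s}$,
$$L'=1-\frac q2-\frac{1-s}{2q},\qquad L''=\frac{2q^2-(1-s)}{2q^3}>0 .$$
Thus $L'$ increases from a negative value to
$$\theta_c=1-\tfrac12\sqrt{\alpha-2}\in(0,1),$$
and it vanishes at one point $s_0$. On $[s_0,1)$ the function $sL'/L$ increases strictly from $0$ to $\theta_c$, because its derivative has the sign of $sLL''+L'(L-sL')>0$.

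Put $f_\theta(s)=\log L(s)-\theta\log s$. Then $f_\theta(1)=0$ and $f_\theta>0$ on $(1,\alpha/2)$. Hence $f_\theta$ has a unique minimizer $s_\theta$ on
$$I=[\,s_0/2,\ (2+\alpha)/4\,].$$
This minimizer increases continuously from $s_0$ to $1$ as $\theta$ goes from $0$ to $\theta_c$, and then stays at $1$. For $\theta<\theta_c$ it is the only critical point in $(0,1)$. Let $m(\theta)=f_\theta(s_\theta)\le0$.

The profile alone does not prevent a descent method from stalling above the floor. The next two results exclude this.

**Lemma 4.5 (transverse response).** *In the setting of Lemma 4.3, let $g'\perp g$ be standard. Suppose that $\lambda$ converges to a point of $[2u,\beta)$, that $|w|\to\nu\le1$, and that $z'=D_\lambda(b+w)$ has bounded nuclear norm. Then*
$$|\langle g',z'\rangle|\le(\beta-\lambda)\sqrt{\frac2{1-u^2}}\;\nu+C\nu^{3/2}+o(1).$$
*The constant $C$ is locally bounded in $u$, $\lim\lambda$, and $\limsup\|z'\|_*$. If $\nu=0$, then $|z'-(\beta-\lambda)\xi|\to0$.*

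The *gap* of a state with $s\in I$ at parameter $\theta$ is $\log\ell-\theta\log s-m(\theta)\ge0$. The state is *stationary at $\theta$* if there are $G\in\partial\|z\|_*$ and $y\in\operatorname{ran}\Pi$ with
$$|G-cz-y|\to0,\qquad c=\theta\ell/s^2 .$$

**Proposition 4.6 (no stationary states just above the floor).** *For each $\bar\theta\in(0,\theta_c)$ there is $\gamma_0>0$ such that no state with $s\in I$ that is stationary at some $\theta\in[0,\bar\theta]$ has gap in $(0,\gamma_0]$.*

Theorem 4.1 is proved in Appendix A. Appendix B proves Lemma 4.2, Theorem 3.4, and parts 2 and 3 of Theorem 3.3. Appendix C proves the remaining statements.

## 5. Conclusions

For Gaussian factors at small proportional rank, gradually dividing TNN by the Frobenius norm lowers the sampling threshold by a factor of three, down to the degrees of freedom. At every proportional rank it lowers the threshold strictly.

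The results have limits. The error vanishes as $n\to\infty$, but we do not prove exact recovery at finite $n$. The constants $\rho_0$ and $K_0$ are not explicit. The constant $2$ relies on the nearly flat spectrum of Gaussian factors at small $\rho$. We analyze a continuation with exact convex steps, not the outer ADMM loop of [25]. The thresholds for general spectra, and for descent without continuation, remain open.

## Appendix A. Proof of Theorem 4.1

### A.1. Construction

Consider three vertex types: row, latent, and column. The base letters are $\mathsf P$, from row to latent, and $\mathsf Q$, from latent to column. Every letter has an adjoint with the opposite direction. A word is a sequence of letters whose types match. Recursively, for each row-to-column word $\mathsf w$ with at least two letters, we add a row-to-column letter $[\mathsf w]$ and its adjoint.

Removing all brackets unfolds a word into a path of base letters. Record each bracket as a *chord* joining the ends of its subpath. The chords are distinct, each joins a row vertex to a column vertex, and the path with its chords determines the word. For a letter $a$, let $\omega(a)=\rho^j$, where $j$ counts the latent vertices on its path other than the initial vertex.

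Take a projection $e$ of trace $\rho$ and standard circular elements $c_1,c_2,c_{\mathsf w}$, all free. Realize the letters as
$$\mathsf P=c_1e,\qquad\mathsf Q=ec_2,\qquad[\mathsf w]=\omega([\mathsf w])^{1/2}c_{\mathsf w}.$$
Define Wick products by
$${:}a_1\cdots a_k{:}\;=\;a_1\,{:}a_2\cdots a_k{:}\;-\;\mathbf 1_{a_2=a_1^*}\,\omega(a_1)\,{:}a_3\cdots a_k{:}\,.$$
The empty word is $e$ at a latent vertex and $1$ otherwise. For words whose concatenation starts and ends at a row vertex, the free Wick formula reads

$$\tau({:}\mathsf w_1{:}\cdots{:}\mathsf w_k{:})=\sum_\pi\prod_{(a,a^*)\in\pi}\omega(a).\tag{A.1}$$

The sum is over noncrossing pairings of letters with their adjoints that have no pair inside one $\mathsf w_i$. In each pair, $a$ denotes the earlier letter.

Let $\mathcal H$ be the closed real span of the row-to-column Wick products. Let $\mathcal G$ be the closed real span of the letters $[\mathsf w]$, and let $x=\mathsf{PQ}$. By (A.1), $\mathcal H$ is an orthogonal sum of planes, each spanned by two orthogonal vectors ${:}\mathsf w{:}$ and $[\mathsf w]$ of equal length. On each plane, let $\Pi$ project onto
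$$\sqrt p\;{:}\mathsf w{:}+\sqrt{1-p}\;[\mathsf w].$$
Property 2 follows.

If $a$ is a finite combination of row-to-column Wick products, then so is every real odd polynomial $a\,\psi(a^*a)$. Polynomial approximation and nonexpansiveness give $D_\lambda\mathcal H\subset\mathcal H$. With (F1), this proves property 1.

### A.2. Moments

Identify tensors with their block circulant matrices. An index of such a matrix consists of a *site*, in $[n]$ or $[r]$, and a shift in $\mathbb Z_{n_3}$. Sites of different types count as different. Let $M$ be the matrix of the tensor $(\mathbf 1_\Omega-p)/\sqrt{p(1-p)}$.

For a word $\mathsf w$, define a matrix $W(\mathsf w)$ as follows. Given the indices of the two ends, sum over all labelings of the unfolded path with pairwise distinct sites. The summand is the product of the entries of $\mathcal P$ and $\mathcal Q$ along the edges and the entries of $M$ on the chords.

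This matrix is block circulant. Moreover, $W(\mathsf{PQ})=\mathcal X$, and $W([\mathsf w])$ is the entrywise product of $M$ and $W(\mathsf w)$. Extend ${:}\mathsf w{:}\mapsto W(\mathsf w)$ linearly. Since $\mathbf 1_\Omega^2=\mathbf 1_\Omega$, every finite combination $a$ satisfies the exact identity

$$P_\Omega W(a)=W(\Pi a).\tag{A.2}$$

**Lemma A.1.** *The quantity $(nn_3)^{-1}\operatorname{tr}\,W(\mathsf w_1)\cdots W(\mathsf w_k)$ converges in probability to (A.1).*

*Proof.* Expand the trace into closed walks with $q$ base edges. By shift invariance we may fix the first shift, which leaves the prefactor $1/n$.

A term has mean zero unless each Gaussian variable in it occurs at least twice. It then has at most $q/2$ distinct variables, and hence $j\le q/2+1$ distinct sites. There are $O(n^jn_3^{q/2})$ such terms. Each has mean $O((nn_3)^{-q/2})$, since $M$ is bounded. Up to $O(1/n)$, only $j=q/2+1$ contributes.

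In that case the walk goes around a tree. Each edge carries one variable, used once in each direction, and each site occurs with a single shift. Mask variables on different pairs of vertices are independent.

Consider such a walk with nonzero mask expectation, and choose a leaf other than the root. No letter repeats a site, so the leaf is the junction of two consecutive letters $a,a'$. It is visited only once. If both are base letters, then $a'=a^*$.

Otherwise one of them, say $a$, has an outer chord ending at the leaf. Its centered mask variable must occur again, necessarily in $a'$. So $a'$ has an outer chord too, and $a'$ passes through the far end of $a$. By symmetry, $a$ passes through the far end of $a'$. Both are simple paths in a tree, so they coincide.

Their edges have now been used twice, so no other letter visits any of their vertices except the far end. Their chords must therefore match each other. Again $a'=a^*$, and their mask factor has mean one.

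Delete this pair and repeat. We obtain a noncrossing pairing of letters with their adjoints. Conversely, each such pairing gives a tree with mask expectation one. The sites within a word are distinct exactly when no pair lies inside that word. Counting sites gives the weights $\omega$, so the mean converges to (A.1).

For the variance, two walks with no common site are independent. Two walks with a common site contribute only if every Gaussian variable occurs at least twice overall. They then have at most $q$ variables and $q+1$ sites. The variance is therefore $O\big(n^{-2}\,n^{q+1}n_3^q\,(nn_3)^{-q}\big)=O(1/n)$. ∎

### A.3. Transfer of the iteration

There are countably many moments. Every subsequence therefore has a further subsequence on which all of them converge almost surely. It suffices to argue on one such realization. Divide the tensor inner product and TNN by $\rho n$, and denote the resulting norms by $|\cdot|$ and $\|\cdot\|_*$. This does not change (3.1).

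Write $\mathcal Z\rightsquigarrow z$ if $|\mathcal Z-W(a)|\to|z-a|$ for every finite combination $a$. A diagonal argument provides such a sequence for every $z\in\mathcal H$. The relation respects linear combinations and inner products. By (A.2), it carries $P_\Omega$ to $\Pi$.

For finite $a$, Lemma A.1 shows that each odd polynomial of $W(a)$ converges in this sense to the same polynomial of $a$. It also shows that the singular value distribution of $W(a)$ converges, with all moments, to that of the bounded element $a$. Polynomial approximation and the Lipschitz bounds of section 2 then give
$$\mathcal Z\rightsquigarrow z,\ \ \lambda_n\to\lambda\quad\Longrightarrow\quad D_{\lambda_n}\mathcal Z\rightsquigarrow D_\lambda z,\quad\|\mathcal Z\|_*\to\|z\|_*.$$

Now let $\mathcal Z\rightsquigarrow z$, both feasible. The element $z^+=\Phi_\theta(z)$ minimizes
$$\lambda\|\cdot\|_*+\tfrac12\big|\cdot-(1+\theta/16)z\big|^2,\qquad\lambda=\frac1{16c(z)},$$
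over the feasible set. The objective is convex and continuous, so there is $y\in\operatorname{ran}\Pi$ with

$$z^+=D_\lambda\big((1+\theta/16)z+y\big).\tag{A.3}$$

Choose $\mathcal Y\rightsquigarrow y$ supported on $\Omega$, and put $\lambda_n=1/(16c(\mathcal Z))$. The 1-strongly convex function
$$\mathcal L=\lambda_n\|\cdot\|_*+\tfrac12\big|\cdot-(1+\theta/16)\mathcal Z-\mathcal Y\big|^2$$
has an unconstrained minimizer $\mathcal Z'\rightsquigarrow z^+$. Its feasible minimizer is $\Phi_\theta(\mathcal Z)$. The feasible tensor $\mathcal Z''=\mathcal Z'+P_\Omega(\mathcal X-\mathcal Z')$ satisfies $|\mathcal Z''-\mathcal Z'|\to0$. Hence
$$\tfrac12|\Phi_\theta(\mathcal Z)-\mathcal Z'|^2\le\mathcal L(\mathcal Z'')-\mathcal L(\mathcal Z')\to0.$$
Induction on $k$ proves property 3.

For property 4, take feasible tensors $\mathcal Z\rightsquigarrow z$. Every TNN minimizer $\widetilde{\mathcal Z}$ then has $\|\widetilde{\mathcal Z}\|_*\le\|z\|_*+o(1)$. The polar factor of $\mathcal X$ has $|\cdot|$-norm at most $1+o(1)$. Pairing with it gives $|\mathcal X-\widetilde{\mathcal Z}|\ge\|x\|_*-\|z\|_*-o(1)$. ∎

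## Appendix B. Proofs for general rank

Write elements in $2\times2$ blocks relative to the left and right supports of $x$, and let $U$ be the polar factor of $x$. Then
$$\partial\|x\|_*=\{\operatorname{diag}(U,V):\|V\|\le1\}.$$
By (F1), the blocks of a standard $g$ behave as limits of independent Gaussian blocks. The three blocks other than $g_{22}$ have total squared norm $2-\rho$. Consequently,

$$\min_{G\in\partial\|x\|_*}|g-tG|^2=2-\rho+t^2+|D_t(g_{22})|^2=\alpha_t.\tag{B.1}$$

For $t>0$ let $G_t$ be the minimizer. Its block $V$ is a function of $g_{22}$.

### B.1. Proof of Lemma 4.2

Part 1 restates (A.3).

For part 2, the step sizes $\lambda_k=1/(16c(z_k))$ are at least $\sqrt{\rho p}/16$, since $|z_k|\ge|\Pi x|$. For $k<K$ and feasible $z$,
$$2\lambda_k\big(\|z_{k+1}\|_*-\|z\|_*\big)\le|z_k-z|^2-|z_{k+1}-z|^2 .$$
Summing, and using that $\|z_k\|_*$ is nonincreasing, proves the convergence.

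The Hahn–Banach theorem gives $y\in\operatorname{ran}\Pi$ with $\langle y,x\rangle=\ell_{\min}$ and $\langle y,\cdot\rangle\le\|\cdot\|_*$ on $\mathcal H$. Testing against $D_1(y)$ shows $D_1(y)=0$, that is, $\|y\|\le1$.

For part 3, put $a=g_h-tG_t$. By (4.1),

$$\sqrt\alpha\,|h|=\langle a,h\rangle+t\langle G_t,h\rangle.\tag{B.2}$$

We have $\langle a,x\rangle=-t\|x\|_*$ and $c(x)=\|x\|_*$. Hence $|a+tc(x)x|^2=\alpha_t-t^2\|x\|_*^2$. Since $\langle G_t,h\rangle\le\|x+h\|_*-\|x\|_*$, inequality (4.4) follows.

Multiply the objective in (3.1) by $\|z\|_*$ and take $\theta=1$. Its value at $x+h$ exceeds its value at $x$ by at least $(\kappa_t-\Delta(z))|h|+8c(z)|h|^2$. This proves the last assertion. ∎

### B.2. Proof of Theorem 3.4

Let $t>0$ minimize $\alpha_t$, and write $\alpha_*=\alpha_t=p_*/\rho$.

*Failure of TNN.* Suppose $\ell_{\min}=\|x\|_*$. The element $y$ of Lemma 4.2 then lies in $\operatorname{ran}\Pi\cap\partial\|x\|_*$. By the remark after (4.2) and by (B.1), $\alpha\ge\alpha_*$. Thus $p<p_*$ implies $\ell_{\min}<\|x\|_*$, and Theorem 4.1(4) applies.

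*Success of continuation.* For $\alpha\ge\alpha_*-t^2\|x\|_*^2/2$, the constant $\kappa_t$ has a positive lower bound depending only on $\rho$. Fix $\delta=\delta(\rho)>0$ such that $|z-x|\le\delta$ implies $\Delta(z)\le\kappa_t$.

We claim that there are $\varepsilon',\eta>0$ such that $\alpha>\alpha_*-\varepsilon'$ implies

$$\|x+h\|_*\ge\|x\|_*+\eta\qquad(h\in\ker\Pi,\ |h|\ge\delta).\tag{B.3}$$

By convexity it suffices to treat $|h|=\delta$. With $a$ and $G_t$ as in (B.2), put $h_0=\delta a/|a|$ and $R(h')=\|x+h'\|_*-\langle G_t,x+h'\rangle\ge0$. Then (B.2) becomes
$$t\big(\|x+h\|_*-\|x\|_*\big)=(\sqrt\alpha-\sqrt{\alpha_*})\,\delta+\frac{\sqrt{\alpha_*}}{2\delta}|h-h_0|^2+tR(h).$$

The function $R$ is $2\rho^{-1/2}$-Lipschitz, and $R(h_0)$ depends only on $\rho$ and $\delta$. It is therefore enough to show $R(h_0)>0$. Otherwise $G_t\in\partial\|x+h_0\|_*$, so $G_t^*(x+h_0)$ is self-adjoint. For $g=g_h$ this gives $g_{12}=Ug_{21}^*V$. But $g_{12}$ is nonzero and is orthogonal to the right side. This proves (B.3).

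For large $K$, Lemma 4.2(2) and (B.3) give $|z_K-x|\le\delta$. Suppose $|z_k-x|\le\delta$, and put $\psi(z)=\|z\|_*-\theta_kc(z_k)\langle z_k,z\rangle$. For $h\in\ker\Pi$ with $|h|\ge\delta$, (4.4) and (B.3) give
$$\psi(x+h)-\psi(x)\ge(1-\theta_k)\eta+\theta_k(\kappa_t-\Delta(z_k))|h|\ge0.$$
Strong convexity of the step gives
$$8c(z_k)\big(|z_{k+1}-x|^2-|z_k-x|^2\big)\le\psi(x)-\psi(z_{k+1}).$$
Together these force $|z_{k+1}-x|\le\delta$. Since $\theta_{2K}=1$, Lemma 4.2(3) yields $z_k=x$ for all $k>2K$. Theorem 4.1(3) completes the proof. ∎

### B.3. Proof of Theorem 3.3, parts 2 and 3

Part 3 follows from Theorem 3.4 and $p_*(\rho)/\rho\to6$.

For part 2, recovery implies $z_{2K+1}=z_{2K+2}=x$. By (4.3), $y=G-c(x)x\in\operatorname{ran}\Pi$ for some $G\in\partial\|x\|_*$.

The nonzero singular values of $x$ are not all equal, since $|x|=1$ and $\rho^{-1}\tau((x^*x)^2)=1+2\rho$. Hence $y\neq0$. Outside its $(2,2)$ block, $y$ equals $U-c(x)x$, which is orthogonal to every standard $g$. So every standard $g$ has squared distance at least $2-\rho$ from the line through $y$. The remark after (4.2) gives $\alpha\ge2-\rho$. ∎

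## Appendix C. Proofs for low rank

We use the self-adjoint dilation
$$\hat a=\begin{pmatrix}0&a\\a^*&0\end{pmatrix},\qquad J=\operatorname{diag}(1,-1),\qquad\operatorname{Tr}A=\rho^{-1}\big(\tau(A_{11})+\tau(A_{22})\big).$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\operatorname{Tr}$, so $\|\hat a\|_2^2=2|a|^2$. If $N$ is the positive part of $\hat a$, then
$$\hat a=N-JNJ,\qquad\operatorname{Tr}N=\|a\|_*,\qquad\langle b,a\rangle=\operatorname{Tr}(\hat bN).$$

By (F2), a standard circular $g$ free from $\mathcal B$ has $\hat g=V+V^*$, where

$$V^*AV=\operatorname{diag}(\tau(A_{22}),\tau(A_{11}))\qquad(A\in M_2(\mathcal B)).\tag{C.1}$$

In particular, $V^*V=1$.

### C.1. Proof of Lemma 4.3

For $\zeta\notin[-2u,2u]$, define $\chi=\chi(\zeta)$ by $\zeta=\chi^{-1}+u^2\chi$ and $|u\chi|<1$. This is the Cauchy transform of the semicircle law on $[-2u,2u]$. We have $\chi(\pm\beta)=\pm1$ and $-\chi'(\beta)=1/(1-u^2)$. Direct multiplication gives
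$$R:=(\zeta-u\hat g)^{-1}=\chi\,(1-u\chi V)^{-1}(1-u\chi V^*)^{-1}.$$

Let $E_0$ be the support projection of $\hat x$. Then $\operatorname{Tr}E_0=2$, and $\|E_0V\|=\sqrt\rho$ by (C.1). Hence, in operator norm and locally uniformly in $\zeta$,
$$E_0RE_0=\chi E_0+o(1),\qquad E_0R^2E_0=-\chi'E_0+o(1).$$

The nonzero spectrum of $\hat x$ is symmetric and lies within $o(1)$ of $\pm1$. Away from $\pm\beta$, the element $E_0-E_0R\hat x$ is therefore invertible on $E_0$, and
$$(\zeta-\hat b)^{-1}=R+R\hat x\,(E_0-E_0R\hat x)^{-1}E_0R.$$
This locates the spectrum.

Let $E$ be the spectral projection of $\hat b$ near $\beta$. Integrating around $\beta$ gives
$$\operatorname{Tr}E\to\operatorname*{Res}_{\zeta=\beta}\frac{-\chi'}{1-\chi}=1,\qquad\operatorname{Tr}(\hat xE)\to\operatorname*{Res}_{\zeta=\beta}\frac{\chi^2}{1-\chi}=1-u^2 .$$
Since $\hat\xi=E-JEJ$ and $\langle b,\xi\rangle\to\beta$, the three limits follow. Finally, $\|b-(1-u)^2\xi\|\le2u+o(1)$, which gives (4.5). ∎

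### C.2. Proof of Lemma 4.4

Put $h=z-x$. By (4.1),

$$\sqrt\alpha\,|h|=\langle g_h,z\rangle\le2\|z\|_*.\tag{C.2}$$

This settles $s=0$. For $s>0$, apply (4.5) with $g=g_h$ to get
$$\ell\ge s-s\,\frac{u^2+v^2}{2u}+\frac{\sqrt\alpha}2d\qquad(0<u<1).$$
Let $u\to v$ if $v\le1$, and use (C.2) if $v>1$. In both cases,

$$\ell\ge s-s\min\{v,1\}+\tfrac12\sqrt\alpha\,d.\tag{C.3}$$

If $s\ge1$, then $\sqrt\alpha\,d\ge2v$, so $\ell\ge1$. If $s<\alpha/2$, the Cauchy–Schwarz inequality gives
$$\sqrt\alpha\,d\ge|1-s|\sqrt{\alpha-2s}+2sv.$$
Thus $\ell\ge L(s)$, and the equality case gives (4.6).

The following observation is used twice:

$$\text{if }y\text{ is as in (4.2)},\ \|G\|\le1,\ \text{and }|y-G|=O(1),\text{ then }\limsup t\le\tfrac12.\tag{C.4}$$

Indeed, $t\le\sqrt\rho\,|y|\le1+o(1)$, so $|y_0|=O(1)$. It follows that $\int(t\sigma-1)_+^2d\varpi\le\rho|tg-G|^2\to0$.

For the upper bound, take $y=tg+y_0$ from Lemma 4.2(2). Fix $s\in(0,1)$, put $u=(1-s)/\sqrt{\alpha-2s}$, and let $\xi$ be the spike of $x+ug$. Then $|s\xi-x|\to\sqrt\alpha\,u$, and
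$$\ell_{\min}=\langle y,s\xi\rangle-t\langle g,s\xi\rangle-\langle y_0,s\xi-x\rangle\le s+tu(\alpha-2s)+o(1).$$
By (C.4), the right side is at most $L(s)+o(1)$. ∎

### C.3. Proof of Lemma 4.5

Let $\mu$ be the spectral probability law of $\hat b$. It converges to the semicircle law on $[-2u,2u]$. For bounded real functions $\phi,\psi$, freeness and (C.1) give

$$\|\phi(\hat b)\,\hat g'\,\psi(\hat b)\|\le\|\phi\|_{L^2(\mu)}\|\psi\|_\infty+\|\phi\|_\infty\|\psi\|_{L^2(\mu)},\tag{C.5}$$
$$\|\phi(\hat b)\,\hat g'\,\psi(\hat b)\|_2^2=\|\phi\|_{L^2(\mu)}^2\operatorname{Tr}\psi(\hat b)^2.\tag{C.6}$$

With $E$ as in section C.1 and $E^\perp=1-E$, define
$$N=(\hat b+\hat w-\lambda)_+,\quad N_0=(\beta-\lambda)E,\quad Y=N-N_0,\quad A=(\lambda-\hat b)_+ .$$
Then $\operatorname{Tr}N=\|z'\|_*$ is bounded and $\langle g',z'\rangle=\operatorname{Tr}(\hat g'N)$. By Lemma 4.3, $\hat b-\lambda=N_0-A+\mathcal E$ with $\|\mathcal E\|\to0$.

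The negative part of $\hat b+\hat w-\lambda$ is $N_-=Y+A-\hat w-\mathcal E$. We have $\operatorname{Tr}(YN_-)=-\operatorname{Tr}(N_0N_-)\le0$ and $\operatorname{Tr}(YA)=\operatorname{Tr}(NA)\ge0$. Therefore
$$\|Y\|_2^2\le\operatorname{Tr}(Y\hat w)+o(1).$$
Both $\|Y\|_2$ and $\|\hat w-Y\|_2$ are thus at most $\sqrt2\,\nu+o(1)$. This proves the last assertion of the lemma.

The equation $NN_-=0$ reads

$$NA=N_0(\hat w-Y)+\Theta,\qquad\Theta=Y(\hat w-Y)+N\mathcal E,\qquad\|\Theta\|_1\le2\nu^2+o(1).\tag{C.7}$$

We split $\operatorname{Tr}(\hat g'N)$ into blocks relative to $E$.

*The block $ENE$.* It contributes $o(1)$, because $\|E\hat g'E\|=O(\sqrt\rho)$ by (C.5).

*The off-diagonal blocks.* Put $R=E^\perp(\beta-\lambda+A)^{-1}$ and $\Xi=R\hat g'E$. By (C.7),
$$ENE^\perp=E\big((\beta-\lambda)\hat w+\Theta\big)R.$$
These blocks therefore contribute $(\beta-\lambda)\operatorname{Tr}((\Xi+\Xi^*)\hat w)+O(\nu^2)+o(1)$. By (C.6), $\|\Xi\|_2^2\to-\chi'(\beta)=1/(1-u^2)$.

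Since $J\hat wJ=-\hat w$, we may replace $\Xi+\Xi^*$ by
$$\tfrac12\big(\Xi+\Xi^*-J\Xi J-J\Xi^*J\big).$$
The four terms are asymptotically orthogonal. Indeed, $\Xi=E^\perp\Xi E$, the projections $E$ and $JEJ$ are orthogonal, and $\|JEJ\,\Xi\|_2\to0$ by (C.6). Hence
$$|\operatorname{Tr}((\Xi+\Xi^*)\hat w)|\le\sqrt{2/(1-u^2)}\;\nu+o(1).$$

*The block $S=E^\perp NE^\perp$.* By (C.7), $\|SA\|_1\le\|\Theta\|_1$. Put $H_\sigma=e^{-\sigma A}\hat g'e^{-\sigma A}$. The semicircle density vanishes like a square root at its edge, so (C.5) gives $\limsup\|H_\sigma\|\le C\sigma^{-3/4}$ for each $\sigma>0$. Also $\|H_\sigma\|\le2$ and
$$\frac d{d\sigma}\operatorname{Tr}(SH_\sigma)=-2\operatorname{Re}\operatorname{Tr}(SAH_\sigma).$$
Integrating over $[0,T]$ yields
$$\limsup|\operatorname{Tr}(S\hat g')|\le C\big(T^{-3/4}+\nu^2T^{1/4}\big).$$
Take $T=\nu^{-2}$, or let $T\to\infty$ if $\nu=0$. Adding the three contributions proves the lemma. ∎

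### C.4. Proof of Proposition 4.6

Consider a stationary state with $s\in I$, $\theta\le\bar\theta$, and gap at most $1$. Write $h=z-x$ and $y=tg+y_0$ as in (4.2). Choose a standard $g'\perp g$ and $\varphi\in[0,\pi]$ with
$$g_h=g\cos\varphi+g'\sin\varphi .$$
Pass to a subsequence on which $t$ and $\varphi$ converge. In limiting identities, these letters denote the limits. By (C.4), $t\le1/2$. A diagonal argument shows that the set of all vectors $(\theta,\ell,s,d,t,\varphi)$ obtained in this way is compact.

*Step 1: zero gap forces $t=1/2$ and $\varphi=0$.* In this case $s=s_\theta<1$, $\ell=L(s)>s$, and (4.6) holds. Let $\xi$ be the spike of $x+vg_h$. Then
$$\langle x+vg_h,z\rangle\to s(1-v^2)+\alpha v^2=2v\ell+(1-v)^2s.$$
By (4.5), $\langle\xi,z\rangle\to s$. So $z''=z-s\xi$ satisfies $|z''|\to0$.

The component of $g$ orthogonal to $g_h$ is orthogonal to $z$ by (4.1), and to $\xi$ by freeness. Consequently,
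$$\langle g,z''\rangle\to(\sqrt\alpha\,d-2sv)\cos\varphi=2(\ell-s)\cos\varphi .$$
On the other hand, $\langle G,z''\rangle\ge\ell-s-o(1)$, and $|G-tg|$ is bounded. Hence $2t\cos\varphi\ge1$, which gives $t=1/2$ and $\varphi=0$.

For any state with $d,t>0$, define
$$u=d/\sqrt\alpha,\qquad\beta=1+u^2,\qquad\lambda=u/t,\qquad a=1-\lambda c .$$
Along the sequence, $\lambda$ is formed with the current value of $t$. We also note the identity

$$s-2uL'(s)=(1-u)^2\qquad\text{when }s<1\text{ and }u=(1-s)/\sqrt{\alpha-2s}.\tag{C.8}$$

At zero gap we have $u=v$, $\lambda=2u$, and $cs=L'(s)$. So $as=(1-u)^2=\beta-\lambda>0$. Moreover, $u^2\le(1-s)/2\le1-s^2$. Therefore

$$\frac{\beta-\lambda}a\sqrt{\frac2{1-u^2}}\le\sqrt2<\sqrt\alpha .\tag{C.9}$$

By compactness, every state with small enough gap has parameters close to those of a state with zero gap. In particular, $\varphi$ is small, $s<1$, and the numbers $u$, $1-u$, $a$, and $\beta-\lambda$ are uniformly positive.

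*Step 2: small gap forces $\varphi=0$.* Put $b=x+ug$ and $w=az+\lambda G-b$. Since $G\in\partial\|z\|_*$ and $a>0$,
$$az=D_\lambda(b+w).$$
Stationarity gives $|w-h-\lambda y_0|\to0$. By (4.2), $|\lambda y_0|\to d$. Since $\langle y,h\rangle=0$, (4.1) gives $\langle\lambda y_0,h\rangle\to-d^2\cos\varphi$. Thus
$$|w|\to\nu=2d\sin(\varphi/2).$$

Also $\langle g',z\rangle\to\sqrt\alpha\,d\sin\varphi$ by (4.1). If $\varphi>0$, apply Lemma 4.5 and divide by $a\nu$:
$$\sqrt\alpha\cos(\varphi/2)\le\frac{\beta-\lambda}a\sqrt{\frac2{1-u^2}}+C'\sqrt\varphi .$$
For small gap this contradicts (C.9) and continuity. Hence $\varphi=0$.

*Step 3: $\varphi=0$ forces zero gap.* Now $\nu=0$, so Lemma 4.5 gives $|az-(\beta-\lambda)\xi|\to0$, where $\xi$ is the spike of $b$. Thus $as=\beta-\lambda$ and $v=u$. From $\alpha u^2=d^2=(1-s)^2+2su^2$ we get $u=(1-s)/\sqrt{\alpha-2s}$.

Pairing $b+w=az+\lambda G$ with $z$ gives $s(1-u^2)+\alpha u^2=(\beta-\lambda)s+\lambda\ell$, that is,
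$$\lambda(\ell-s)=u^2(\alpha-2s)=2u\,(L(s)-s).$$
Since $\lambda\ge2u$ and $\ell\ge L(s)>s$, we must have $\lambda=2u$ and $\ell=L(s)$. Then $as=(1-u)^2$ and (C.8) give $cs=L'(s)$. This says $f_\theta'(s)=0$, so $s=s_\theta$ and the gap is zero. ∎

### C.5. Proof of Theorem 3.3, part 1

For $\alpha\ge6$, apply Theorem 3.4. Let $2<\alpha<6$, and put $\Gamma_\theta(z)=F_\theta(z)-m(\theta)$. The proof of Proposition 3.1 applies unchanged in $\mathcal H$. By compactness, there is $B>0$ such that $f_\theta\ge m(\theta)+B$ at both endpoints of $I$ for all $\theta\in[0,1]$.

*Choice of constants.* There is $\eta\in(0,B/4)$ such that, for small $\rho$, every feasible $z$ satisfies

$$|z|\in I,\ \ F_1(z)\le\eta\quad\Longrightarrow\quad\Phi_1(z)=x.\tag{C.10}$$

Otherwise there would be a state with $s\in I$, $\ell\le s$, and $\Delta(z)>\kappa_2$. Lemma 4.4 forces $s=\ell=1$ and $d=0$, so $\Delta(z)\to0$. This is impossible, since $\kappa_2\to(\sqrt\alpha-\sqrt2)/2>0$.

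Choose $\varepsilon>0$ such that $\theta_*=\theta_c-3\varepsilon>0$ and $-\log s_{\theta_*}\le\eta/2$. Put $\bar\theta=\theta_c-\varepsilon$. With $\gamma_0$ from Proposition 4.6, choose
$$0<\gamma\le\min\{\gamma_0/2,\ \eta\varepsilon/6\}.$$

By Lemma 4.4, for small $\rho$,

$$F_\theta(z)\ge f_\theta(|z|)-\gamma\qquad(z\text{ feasible},\ |z|\in I,\ \theta\in[0,1]).\tag{C.11}$$

Proposition 3.1 controls the whole segment of each step, so a step cannot jump over the endpoints of $I$:

$$|z|\in I,\ \ \Gamma_\theta(z)<B-\gamma\quad\Longrightarrow\quad|\Phi_\theta(z)|\in I.\tag{C.12}$$

Finally, there is $\delta>0$ such that, for small $\rho$ and all $\theta\le\bar\theta$,

$$|z|\in I,\ \ \Gamma_\theta(z)\le2\gamma\quad\Longrightarrow\quad\Gamma_\theta(\Phi_\theta(z))\le2\gamma-\delta.\tag{C.13}$$

If not, take violations with $\rho\to0$ and $\delta\to0$. The decrease of $F_\theta$ tends to zero. By Proposition 3.1, $z^+=\Phi_\theta(z)$ satisfies $|z^+-z|\to0$, and hence $\|z^+\|_*/\|z\|_*\to1$. By (4.3), a subsequence of $z^+$ is a stationary state with gap $2\gamma$. This contradicts Proposition 4.6.

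*The convex phase.* For small $\rho$, every feasible $z$ with $\|z\|_*\le\ell_{\min}+\rho$ has $|z|\in I$ and $\Gamma_0(z)\le2\gamma$. To see this, note that such elements are bounded by (C.2). Any state formed from them has $\ell\le L(s_0)<1$, so Lemma 4.4 forces $s=s_0$ and $\ell=L(s_0)$.

Now fix $\rho$ small enough for all the preceding statements. By Lemma 4.2(2), for large $K$ we have $|z_K|\in I$ and $\Gamma_0(z_K)\le2\gamma$.

*Following the valley.* On $|z|\in I$, the function $\Gamma_\theta(z)$ is Lipschitz in $\theta$ with constant $C=2\max_{s\in I}|\log s|$. Take $K\ge\max\{C/\delta,1/\varepsilon\}$. By (C.12), (C.13), and induction,
$$|z_k|\in I,\qquad\Gamma_{\theta_k}(z_k)\le2\gamma\qquad\text{whenever }k\ge K\text{ and }\theta_k\le\bar\theta .$$

*Reaching $\theta=1$.* For $\theta>\theta_*$ define
$$\Psi_\theta(z)=\frac{F_\theta(z)-m(\theta_*)+\gamma}{\theta-\theta_*}=\frac{\Gamma_{\theta_*}(z)+\gamma}{\theta-\theta_*}-\log|z| .$$
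A step $\Phi_\theta$ does not increase $\Psi_\theta$. By (C.11), raising $\theta$ does not increase it either, as long as $|z|\in I$.

Choose $k$ with $\theta_k\in[\theta_*+\varepsilon,\bar\theta]$. Since $m(\theta)\le m(\theta_*)-(\theta-\theta_*)\log s_{\theta_*}$,
$$\Psi_{\theta_k}(z_k)\le\eta/2+3\gamma/\varepsilon\le\eta .$$

The bound $\Psi_\theta(z)\le\eta$ implies $F_\theta(z)\le\eta$. For $\theta\ge\theta_*$, the inequality $L(s)\ge s$ gives $m(\theta)\ge\log s_{\theta_*}\ge-\eta/2$. Hence $\Gamma_\theta(z)\le3\eta/2<B-\gamma$, and (C.12) applies.

By induction, $|z_k|\in I$ and $\Psi_{\theta_k}(z_k)\le\eta$ at all later steps. In particular, $F_1(z_k)\le\eta$ for $k\ge2K$. By (C.10), $z_k=x$ for every $k>2K$. Theorem 4.1(3) completes the proof. ∎
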